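# Limits of Schedule Based Temporal Difference Algorithms: $\sqrt H$ Returns Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\lambda$-schedule lets a temporal difference algorithm place arbitrary weights on the returns of lengths $1,\dots,N$. We determine how much this freedom can reduce the error of the limit under linear function approximation. Let $H=1/(1-\gamma)$ and $4k<N<H$. We show that the worst-case ratio between the error of the best schedule with $k$ returns and that of the best unrestricted schedule is $1+\Theta\big(H/(N+k^2)\big)$. For $k=o(\sqrt N)$, the ratio is asymptotically $1/(1-\gamma^{2N})$, which untuned $N$-step TD already guarantees. No list of $e^{o(\sqrt N)}$ candidate schedules does better. Finally, we prove that beating this factor by any fixed percentage is NP-hard, even when the model is known.

## 1 Introduction

In the prediction problem of Reinforcement Learning, the value function of a fixed policy has to be estimated from a trajectory. When the state space is large, the estimate is sought in the span of a set of features. Temporal Difference (TD) methods then converge to the solution of a projected equation, which can be much worse than the best approximation in the span.

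This solution depends on the return used as the target. Deb, Gandhi and Bhatnagar (2021) introduced TD($\lambda$)-schedule, which realizes any weighted average of $n$-step returns with $n\le N$ while storing the last $N-1$ states. They proved its convergence and proposed the family EqualWeights$(n_1,n_2)$. They left the design and comparison of schedules open, and asked how to find the best choice of returns.

### 1.1 Motivation and Contributions

The classical error bound is smallest when all the weight is on the longest return. The Mean Squared Error (MSE) of the limit is then at most
$$\Gamma=\frac1{1-\gamma^{2N}}$$
times the least MSE that the features allow. Tuning a schedule to the problem can therefore gain a factor of at most $\Gamma$, which is of order $H/N$ for $N<H$. We ask whether this gain can occur and what it takes to obtain it.

1. **The whole gain can occur.** We construct a problem on which a short EqualWeights schedule converges to the best approximation. On the same problem, every $n$-step TD with $n\le N$ and every truncated TD($\lambda$) loses a factor $(1-o(1))\Gamma$ (Theorem 3.5).
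2. **It takes about $\sqrt H$ returns.** Tuning over schedules with $k$ returns loses a factor $1+\Theta(H/(N+k^2))$ in the worst case (Theorem 4.6). There is no logarithmic gap between the two bounds.
3. **Small families do not help.** Any list of $e^{o(\sqrt N)}$ schedules, including the entire EqualWeights family, loses $(1-o(1))\Gamma$ on some problem (Theorem 3.5).
4. **Efficient tuning does not help.** Approximating the best schedule within $(1-\eta)\Gamma$ is NP-hard for every small fixed $\eta>0$ (Theorem 3.6).

All our results concern the on-policy limit of the algorithm. We make no claim about its transient error.

## 2 The limit of TD($\lambda$)-schedule

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. An *instance* consists of a finite, irreducible and aperiodic Markov chain with transition matrix $P$, rewards $R_{t+1}=r(s_t,s_{t+1})$, and a matrix $\Phi$ of full column rank with rows $\phi(s)^T$, $\phi(s)\in\mathbb R^d$. Let $V$ be the value function and $F$ the column space of $\Phi$. We use the inner product $\langle f,g\rangle=f^TDg$ and its norm $\|\cdot\|$, where the diagonal matrix $D$ holds the stationary distribution. The Euclidean norm is written $|\cdot|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

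Given $\lambda_1,\dots,\lambda_L\in[0,1]$, the TD($\lambda$)-schedule algorithm is
$$\theta_{t+1}=\theta_t+\alpha_t\big(R_{t+1}+\gamma\theta_t^T\phi(s_{t+1})-\theta_t^T\phi(s_t)\big)z_t,\qquad z_t=\sum_{i=0}^{L}\gamma^i\lambda_1\cdots\lambda_i\,\phi(s_{t-i}).$$
Put $N=L+1$ and $\lambda_N=0$. The weight of the $n$-step return is $w_n=\lambda_1\cdots\lambda_{n-1}(1-\lambda_n)$. Every probability vector on $\{1,\dots,N\}$ arises in this way, so we call such a vector $w$ a *schedule*. EqualWeights$(n_1,n_2)$ is the uniform distribution on $\{n_1,\dots,n_2\}$. Truncated TD($\lambda$) has $\lambda_1=\dots=\lambda_L=\lambda$. Define the polynomials
$$a_n(\zeta)=1-\gamma^n\zeta^n,\qquad B_w(\zeta)=\sum_{n=1}^Nw_na_n(\zeta).$$

Suppose that $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. Theorem 4.3 of Deb et al. (2021) states that $\theta_t\to-A^{-1}b$ almost surely, where $A=\mathbb E[z_t(\gamma\phi(s_{t+1})-\phi(s_t))^T]$ and $b=\mathbb E[z_tR_{t+1}]$ in steady state. Since $(1-\gamma\zeta)\sum_i\gamma^i\lambda_1\cdots\lambda_i\zeta^i=B_w(\zeta)$, we have $A=-\Phi^TDB_w(P)\Phi$ and $b=\Phi^TDB_w(P)V$. The limiting estimate is thus the unique $V_w\in F$ with
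$$\langle f,B_w(P)(V_w-V)\rangle=0\quad\text{for all }f\in F.\tag{1}$$
Scaling $w$ does not change (1), so we also use it for nonzero, nonnegative vectors that do not sum to one.

We write $\mathrm{MSE}(w)=\|V_w-V\|^2$ and $\mathrm{MSE}^*=\|\Pi V-V\|^2$, where $\Pi$ is the orthogonal projection on $F$. We assume $\mathrm{MSE}^*>0$, since otherwise all schedules are exact.

For $N$-step TD, denoted $e_N$, equation (1) reads $V_{e_N}-\Pi V=\gamma^N\Pi P^N(V_{e_N}-V)$. Pythagoras' theorem gives the classical bound (Tsitsiklis and Van Roy, 1997, 1999)
$$\mathrm{MSE}(e_N)\le\Gamma\cdot\mathrm{MSE}^*.\tag{2}$$
If $N\ge H$ then $\Gamma<1.16$, so we concentrate on $N<H$. The following elementary estimates hold for $2\le N\le H$ and $n\le N$:
$$\gamma^n\ge\frac14,\qquad\frac n{2H}\le1-\gamma^n\le\frac nH,\qquad\frac H{32N}\le\Gamma-1\le\frac H{2N}.\tag{3}$$

### 2.1 Sparse schedules

A schedule is *$k$-sparse* if it has at most $k$ nonzero weights. Its return needs only $k$ evaluations of the value estimate. Its trace can be updated in time $O(kd)$, because
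$$z_t=\gamma z_{t-1}+\phi(s_t)-\sum_nw_n\gamma^n\phi(s_{t-n}).$$
We measure the price of sparsity by
$$\rho_k=\sup_{\text{instances}}\ \frac{\min\{\mathrm{MSE}(w):w\text{ is a $k$-sparse schedule}\}}{\min\{\mathrm{MSE}(w):w\text{ is a schedule}\}}.$$
Both the $k$ lengths and their weights may depend on the instance. By (2), $\rho_k\le\Gamma$.

## 3 Lower Bounds

We assemble instances from simple parts. A *gadget* consists of a permutation matrix $S$ on a finite set $X$, a subspace $F\subseteq\mathbb R^X$, and a nonzero vector $V\perp F$. We define $V_w$ by (1), with $S$ in place of $P$ and with the Euclidean inner product. The *excess* of the gadget is $E(w)=|V_w|^2/|V|^2$.

Gadgets can be mixed. Take their disjoint union and the direct sum of their subspaces, and scale the $i$-th vector $V$ to have squared norm $c_i$. Equation (1) decouples, so the mixture has excess $\sum c_iE_i/\sum c_i$.

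The proofs of the next four lemmas are in Appendix A1. The first turns a gadget into an instance.

**Lemma 3.1.** *Let $0<\gamma_0<\gamma$, and let $E$ be the excess of a gadget at discount $\gamma_0$. There is an instance with discount $\gamma$, $2|X|$ states and $\dim F$ features on which $\mathrm{MSE}(w)=(1+E(w))\,\mathrm{MSE}^*$ for every $w$.*

Now let $1\le M<N\le H$, and call a return *short* if its length is at most $M$. For a schedule $w$, put
$$\bar w=(w_1,\dots,w_M),\qquad\sigma=\sum_{n\le M}w_n,\qquad\mu=\sum_nw_n\max(n,M),\qquad\tau=\frac{M\sigma}\mu.$$
Thus $\tau\in[0,1]$ is the share of $\mu$ due to short returns. The first gadget penalizes schedules for which this share is small.

**Lemma 3.2.** *For $0<\eta\le1/2$, there is a gadget with one feature and $O(N\sqrt H)$ points such that $E_1(w)=0$ if $w$ uses only short returns, and*
$$E_1(w)\ge\frac{(1-1/N)^2\,(\Gamma-1)}{(1+20\eta)^2\,\big(1+5M^2/(\eta N)\big)}\qquad\text{if }\tau\le\eta.$$

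The other two gadgets test linear and quadratic equations in the short weights.

**Lemma 3.3.** *For each proper subspace $U\subset\mathbb R^M$, there is a gadget with $M-\dim U$ features and $O(N)$ points such that $E_2(w)=0$ if $\bar w\in U$, and, for every $\kappa>0$,*
$$E_2(w)\ge\frac{H\kappa^2\tau^2}{144M}\qquad\text{if }\operatorname{dist}(\bar w,U)\ge\kappa\sigma.$$

**Lemma 3.4.** *Let $M=2q$ and $Q(w)=\sum_{i\le q}w_iw_{M+1-i}$. There is a gadget with $q+1$ features and $O(qN)$ points such that $E_3(w)\le1$ if $w$ uses only short returns and $Q(w)=0$. For every $w$,*
$$E_3(w)\ge\frac{H\,Q(w)^2}{64\,q\,\mu^2}.$$

### 3.1 Sparse schedules and short lists

**Theorem 3.5.** *Let $k\ge1$ and $4k<N<H$, and put*
$$G=\max\Big\{\frac{cH}{N+k^2},\ \Big(1-C\big(k^2/N\big)^{1/3}\Big)(\Gamma-1)\Big\}.$$

*(a) There is an instance with $4k$ features on which EqualWeights$(2k+1,4k)$ attains $\mathrm{MSE}^*$, while every $k$-sparse schedule and every truncated TD($\lambda$) has $\mathrm{MSE}(w)\ge(1+G)\,\mathrm{MSE}^*$.*

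*(b) For every list of fewer than $e^{k/4}$ schedules, there is an instance with $4k$ features on which some schedule attains $\mathrm{MSE}^*$, while every listed schedule has $\mathrm{MSE}(w)\ge(1+G)\,\mathrm{MSE}^*$.*

*Proof.* Set $M=4k$. Call the schedules that we must bound from below the competitors. We first find a set $J\subset\{1,\dots,M\}$ of size $2k$ such that the line $U_J$ spanned by its indicator $\mathbf 1_J$ satisfies
$$\operatorname{dist}(\bar w,U_J)\ge|\bar w|/3\quad\text{for every competitor }w.\tag{4}$$

For (a), take $J=\{2k+1,\dots,4k\}$. If $w$ is $k$-sparse, then $(\mathbf 1_J^T\bar w)^2/|J|\le|\bar w|^2/2$. If $w$ is a truncated TD($\lambda$), then $\bar w$ is nonincreasing, so at least half of $|\bar w|^2$ lies outside $J$. In both cases the squared distance is at least $|\bar w|^2/2$.

For (b), take a maximal set of binary words of length $2k$ with pairwise Hamming distance at least $k/2$. By Hoeffding's inequality, it has at least $e^{k/4}$ members. Split $\{1,\dots,M\}$ into $2k$ pairs, and let each word select one element from each pair. The resulting sets satisfy $|J\cap J'|\le\frac34|J|$, so their lines meet at angles of at least $\arccos\frac34>2\arcsin\frac13$. Each competitor therefore violates (4) for at most one $J$, and some $J$ remains.

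Now mix the gadgets of Lemmas 3.2 and 3.3, with $U=U_J$, in proportions $1$ and $\eta$. The mixture has $M$ features, and the uniform distribution on $J$ has zero excess. Since $|\bar w|\ge\sigma/\sqrt M$, Lemma 3.3 applies to every competitor with $\kappa=1/(3\sqrt M)$. Separating the cases $\tau\le\eta$ and $\tau>\eta$, we get
$$E(w)\ge\frac1{1+\eta}\min\left\{\frac{(1-1/N)^2(\Gamma-1)}{(1+20\eta)^2(1+5M^2/(\eta N))},\ \frac{\eta^3H}{1296M^2}\right\}.\tag{5}$$

With $\eta=1/2$, estimate (3) gives $E(w)\ge cH/(N+k^2)$.

Next take $\eta=9(M^2/N)^{1/3}$. If this exceeds $1/2$, the second term of $G$ is negative for large $C$ and there is nothing to prove. Otherwise, the second entry of the minimum in (5) is at least $H/(2N)\ge\Gamma-1$. Both $1/N$ and $M^2/(\eta N)$ are at most $\eta$, so $E(w)\ge(1-C\eta)(\Gamma-1)$.

Finally, carry out the better of these two constructions at a discount $\gamma_0<\gamma$, and apply Lemma 3.1. Both bounds are continuous in the discount. Taking $\gamma_0$ close to $\gamma$ therefore changes only the constants $c$ and $C$. ∎

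The EqualWeights family has at most $N^2$ members, so for large $N$ part (b) applies to it with $k=O(\log N)$. Thus, as $N\to\infty$, this family gains the full factor $\Gamma$ over all $n$-step methods on one instance, and loses the same factor to the best schedule on another.

### 3.2 Hardness of finding a good schedule

In the next theorem, the input is $N$, $\gamma$ and an explicitly listed instance with rational entries.

**Theorem 3.6.** *Fix $0<\eta<1/10$ and an integer $a\ge2$. It is NP-hard to distinguish between the following cases:*

*(i) some schedule has $\mathrm{MSE}(w)\le(1+\eta)\,\mathrm{MSE}^*$;*

*(ii) every schedule has $\mathrm{MSE}(w)\ge(1-\eta)\,\Gamma\cdot\mathrm{MSE}^*$.*

*This holds under the restriction $H=aN$, and also under the restriction $H=N^a$.*

*Proof.* It suffices to obtain (i) and (ii) with $C\eta$ in place of $\eta$. We reduce from positive 1-in-3 satisfiability, which is NP-complete (Schaefer, 1978). Given triples from a set of $q$ Boolean variables, this problem asks for an assignment that makes exactly one variable in each triple true.

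Let $M=2q$. Let $U$ be the set of $v\in\mathbb R^M$ such that
$$v_i+v_{M+1-i}=\frac1q\sum_nv_n\quad(i\le q),\qquad v_i+v_j+v_l=\frac1q\sum_nv_n\quad\text{for each triple }\{i,j,l\}.\tag{6}$$
Take $N=\lceil C_0q^7/\eta^5\rceil$ for a large absolute constant $C_0$. Mix the gadgets of Lemmas 3.2–3.4 in proportions $1,\eta,\eta$. For the moment, their horizon $H\ge N$ is arbitrary.

Suppose that a satisfying assignment exists. Put weight $1/q$ on length $i$ if variable $i$ is true, and on length $M+1-i$ otherwise. Then $E_1=E_2=0$ and $E_3\le1$, so $E\le\eta$.

Suppose that none exists. We claim that every $w$ with $\sigma>0$ satisfies
$$\operatorname{dist}(\bar w,U)\ge\frac\sigma{80q}\qquad\text{or}\qquad Q(w)\ge\frac{\sigma^2}{400q^2}.\tag{7}$$
Assume not, and let $x=q\bar w/\sigma$. Each equation in (6) has a coefficient vector of norm at most $4$. Hence all the sums $x_i+x_{M+1-i}$ and $x_i+x_j+x_l$ in (6) lie within $1/20$ of $1$. Also $x_ix_{M+1-i}<1/400$, so one of these two factors is below $1/20$. Every $x_i$ is therefore within $1/10$ of $0$ or $1$. After rounding, each triple sums to an integer within $7/20$ of $1$. This is a satisfying assignment, a contradiction.

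If $\tau>\eta$, we use (7) together with $\sigma\ge\tau$ and $\sigma/\mu=\tau/M$. Lemmas 3.3 and 3.4 give $E_2\ge cH\eta^2/q^3$ or $E_3\ge cH\eta^4/q^7$. For large $C_0$, it follows that
$$E\ge cH\eta^5/q^7\ge H/(2N)\ge\Gamma-1.$$
If $\tau\le\eta$, Lemma 3.2 gives $E\ge(1-C\eta)(\Gamma-1)$. So $1+E(w)\ge(1-C\eta)\Gamma$ for every $w$.

For the prescribed $H$, build the gadgets at horizon $H-1$ and apply Lemma 3.1. Since $x\mapsto1-(1-x)^{2N}$ is concave and vanishes at $0$, the value of $\Gamma$ at horizon $H-1$ is at least $1-1/H$ times its value at horizon $H$. The resulting chain has polynomial size and rational transition probabilities.

It remains to round the features and rewards. The explicit formulas in Appendix A1 let us compute $V$, scaled to norm one, and an orthonormal basis of $F$ to polynomially many bits in polynomial time. In this basis, the matrix of (1) has norm at most $2$ and symmetric part at least $I/H$, for every $w$. Rounding the basis and $V$ to polynomially many bits thus changes $\mathrm{MSE}(w)/\mathrm{MSE}^*$ by at most $\eta$, uniformly in $w$. We define the rewards from the rounded $V$ as in the proof of Lemma 3.1. ∎

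By (2), always choosing $N$-step TD achieves the approximation factor $\Gamma$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time tuning procedure improves this guarantee by a fixed percentage.

## 4 Sparsification Analysis

We now show that Theorem 3.5(a) is optimal. The first lemma reduces the comparison of two schedules to an inequality on the unit circle.

**Lemma 4.1.** *Let $v\in\mathbb R^N$ be nonnegative. On every instance, $\langle f,B_v(P)f\rangle\ge B_v(1)\|f\|^2$ for all $f$. If a real polynomial $p$ satisfies $|p(\zeta)|^2\le\delta^2\operatorname{Re}B_v(\zeta)$ for $|\zeta|=1$, then*
$$\max\{\|p(P)f\|^2,\|p(P)^*f\|^2\}\le\delta^2\langle f,B_v(P)f\rangle.$$

*Proof.* Let $(s_n)_{n\in\mathbb Z}$ be the stationary chain, and let $\nu$ be the spectral measure of the sequence $f(s_n)$. Then $\langle f,B_v(P)f\rangle=\int\operatorname{Re}B_v\,d\nu$, and $\operatorname{Re}B_v\ge B_v(1)$ on the circle. Write $p=\sum p_n\zeta^n$. The functions $p(P)f$ and $p(P)^*f$ are the conditional expectations of $\sum p_nf(s_n)$ and $\sum p_nf(s_{-n})$ given $s_0$. By Jensen's inequality, both have squared norm at most $\int|p|^2d\nu$. ∎

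We use the following result from discrepancy theory.

**Theorem 4.2** (Lovett and Meka, 2015; Theorem 4 of the arXiv version, started at the origin). *Let $v_1,\dots,v_J\in\mathbb R^m$, and let $c_1,\dots,c_J\ge0$ satisfy $\sum_je^{-c_j^2/16}\le m/16$. For every small $\xi>0$, there is $x\in[-1,1]^m$ such that $|v_j^Tx|\le c_j|v_j|$ for all $j$, and $|x_i|\ge1-\xi$ for at least $m/2$ indices.*

We need a version that controls all frequencies at once.

**Lemma 4.3.** *Let $64\le m\le\ell$, let $f_1,\dots,f_m$ be polynomials of degree at most $\ell$, and let $g,g'\in\mathbb R^m$. There is $x\in[-1,1]^m$, orthogonal to $g$ and $g'$, with $x_i=-1$ for at least $m/4$ indices, such that*
$$\Big(\sum_ix_i\operatorname{Re}f_i(\zeta)\Big)^2\le C\log\frac{2\ell}m\,\sum_i\big(\operatorname{Re}f_i(\zeta)\big)^2\qquad(|\zeta|=1),$$
*and such that the same inequality holds for the imaginary parts.*

*Proof.* See Appendix A2. ∎

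Repeated use of this lemma thins out the long returns, one dyadic range of lengths at a time.

**Proposition 4.4.** *Let $2\le N\le H$, let $K\ge\sqrt N$ be an integer, let $w$ be a schedule, and let $g\in\mathbb R^N$. There are $\delta\ge0$ and a nonnegative $w'\in\mathbb R^N$ with at most $CK$ nonzero entries such that:*

**(S1)** $\delta^2\le CHB_w(1)/K^2$ *and* $B_{w'}(1)\ge B_w(1)/2$;

**(S2)** $|B_{w'}(\zeta)-B_w(\zeta)|^2\le\delta^2\operatorname{Re}B_{w'}(\zeta)$ *for* $|\zeta|=1$;

**(S3)** $|g^T(w'-w)|\le\delta^2\max_n|g_n|$.

*Proof.* See Appendix A3. ∎

### 4.1 The number of returns

**Theorem 4.5.** *Let $2\le N\le H$, let $K\ge\sqrt N$ be an integer, and let $w$ be a schedule.*

*(a) There is a single $CK$-sparse schedule $w'$ such that, on every instance,*
$$\|V_{w'}-V_w\|^2\le\frac{CH}{K^2}\,\mathrm{MSE}(w).$$

*(b) On each instance, some $CK$-sparse schedule $w'$ has $\mathrm{MSE}(w')\le(1+CH/K^2)\,\mathrm{MSE}(w)$.*

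*Proof.* Take $w'$ from Proposition 4.4. Normalizing it afterwards does not change $V_{w'}$. Write
$$B=B_w(P),\quad B'=B_{w'}(P),\quad\Delta=B'-B,\quad\beta=B_w(1),\quad x=V_w-V,\quad u=V_{w'}-V_w.$$
Subtracting the two copies of (1) gives
$$\langle f,B'u\rangle=-\langle f,\Delta x\rangle\qquad(f\in F).\tag{8}$$
Take $f=u$. By (S2) and Lemma 4.1,
$$\langle u,B'u\rangle\le\|\Delta^*u\|\,\|x\|\le\delta\langle u,B'u\rangle^{1/2}\|x\|,$$
so $\langle u,B'u\rangle\le\delta^2\|x\|^2$. Lemma 4.1 and (S1) now give
$$\|u\|^2\le\frac{2\delta^2}\beta\|x\|^2,\qquad\|\Delta u\|\le\delta^2\|x\|.\tag{9}$$
With $g=0$, the vector $w'$ does not depend on the instance. Since $\delta^2/\beta\le CH/K^2$, this proves (a).

For (b), we choose $g$ so as to control the cross term in $\|x+u\|^2$. Let $y\in F$ solve $\langle y,Bf\rangle=\langle x,f\rangle$ for all $f\in F$. Taking $f=y$ shows that $\|y\|\le\|x\|/\beta$. Put $g_n=\langle y,a_n(P)x\rangle$. This depends only on $w$ and the instance, and $|g_n|\le2\|x\|^2/\beta$. By (8),
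$$\langle x,u\rangle=\langle y,Bu\rangle=-\langle y,\Delta x\rangle-\langle y,\Delta u\rangle=-g^T(w'-w)-\langle y,\Delta u\rangle.$$
By (S3) and (9), this is at most $3\delta^2\|x\|^2/\beta$. Hence $\|x+u\|^2\le(1+8\delta^2/\beta)\|x\|^2$, which proves (b). ∎

Combining the two directions gives our main result.

**Theorem 4.6.** *For $k\ge1$ and $4k<N<H$,*
$$\frac{cH}{N+k^2}\le\rho_k-1\le\frac{CH}{N+k^2},\qquad 1-C\Big(\frac{k^2}N\Big)^{1/3}\le\frac{\rho_k-1}{\Gamma-1}\le1.$$

*Proof.* Both lower bounds follow from Theorem 3.5(a), and $\rho_k\le\Gamma$ follows from (2). Let $C_1$ be the sparsity constant in Theorem 4.5, and put $K=\lfloor k/C_1\rfloor$. If $K\ge\sqrt N$, apply Theorem 4.5(b) to the best schedule of the instance. This gives $\rho_k-1\le CH/K^2\le CH/(N+k^2)$. Otherwise $k\le2C_1\sqrt N$, and $\rho_k-1\le H/(2N)\le CH/(N+k^2)$. ∎

In particular, for every $\epsilon$ below an absolute constant, the least $k$ with $\rho_k\le1+\epsilon$ is $\Theta\big(\min\{N,\sqrt{H/\epsilon}\}\big)$.

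## 5 Related Work and Conclusion

Bertsekas (1995) showed that the limit of TD($\lambda$) can be poor for small $\lambda$. The bound (2) goes back to Tsitsiklis and Van Roy (1997, 1999), and Mou, Pananjady and Wainwright (2020) proved that its order is sharp in the one-step setting. Duan and Wainwright (2022) give statistical guarantees for general weights on multi-step returns. These works do not compare a restricted class of weights with the best weights for the same instance.

The closest work on sparse schedules is by Daley, White and Machado (2024). They imitate the $\lambda$-return with two bootstraps, and they bound the error of the limit through the contraction modulus alone. Daley, Machado and White (2024) study sparse $\lambda$-returns empirically. Konidaris, Niekum and Thomas (2011) derive non-geometric weights from a variance model, and Mandal and Bhatnagar (2023) tune a single length $n$ by stochastic search. To the best of our knowledge, neither the number of returns needed to match the best limit nor the complexity of finding it was previously known.

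Partial colouring goes back to Beck (1981) and Spencer (1985). We take the idea of sparsifying through repeated updates $w_n\mapsto w_n(1+x_n)$ from Reis and Rothvoss (2020). The operator $B_w$ resembles the Laplacian of a directed Cayley graph on the integers, and optimal sparsifiers of undirected abelian Cayley graphs are given by Basu, Kothari, Meka and Tudose (2026). Those sparsifiers preserve a quadratic form up to a relative error. We need the different estimate (S2), which also controls the imaginary part and exploits the dependence on the lengths of the returns. The auxiliary vector $y$ in Theorem 4.5 follows the Aubin–Nitsche duality argument from finite element analysis.

The extra freedom of a $\lambda$-schedule can thus yield the largest improvement that (2) allows. Securing it on all instances takes order $\min\{N,\sqrt H\}$ returns and is computationally hard. The corresponding questions for finite-time error and for off-policy data are not addressed here.

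## References

A. Basu, P. K. Kothari, R. Meka and S. Tudose (2026). Optimal sparsifiers for abelian Cayley graphs. arXiv:2607.08261.

J. Beck (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1.

D. P. Bertsekas (1995). A counterexample to temporal differences learning. *Neural Computation* 7.

B. Daley, M. C. Machado and M. White (2024). Demystifying the recency heuristic in temporal-difference learning. arXiv:2406.12284.

B. Daley, M. White and M. C. Machado (2024). Averaging $n$-step returns reduces variance in reinforcement learning. *ICML*. arXiv:2402.03903.

R. Deb, M. Gandhi and S. Bhatnagar (2021). Schedule based temporal difference algorithms. arXiv:2111.11768.

Y. Duan and M. J. Wainwright (2022). Policy evaluation from a single path: multi-step methods, mixing and mis-specification. arXiv:2211.03899.

G. Konidaris, S. Niekum and P. S. Thomas (2011). TD$_\gamma$: re-evaluating complex backups in temporal difference learning. *NIPS*.

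S. Lovett and R. Meka (2015). Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing* 44. arXiv:1203.5747.

L. Mandal and S. Bhatnagar (2023). $n$-step temporal difference learning with optimal $n$. arXiv:2303.07068.

W. Mou, A. Pananjady and M. J. Wainwright (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

V. Reis and T. Rothvoss (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA*.

T. J. Schaefer (1978). The complexity of satisfiability problems. *STOC*.

J. Spencer (1985). Six standard deviations suffice. *Transactions of the AMS* 289.

J. N. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control* 42.

J. N. Tsitsiklis and B. Van Roy (1999). Optimal stopping of Markov processes: Hilbert space theory, approximation algorithms, and an application to pricing high-dimensional financial derivatives. *IEEE Transactions on Automatic Control* 44.

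# Appendix

## A1 The gadgets

All our gadgets are unions of cycles and fixed points. On a cycle, $(Sf)(x)=f(x+1)$. On the cycle $\mathbb Z_{2N+1}$, let $\mathbf 1_i$ be the indicator of the point $i$. For $|j-i|\le N$ and $1\le n\le N$,
$$\langle\mathbf 1_i,S^n\mathbf 1_j\rangle=\begin{cases}1&\text{if }j-i=n,\\0&\text{otherwise.}\end{cases}$$
We abbreviate $B=B_w(S)$. This matrix has norm at most $2$, and on a fixed point it acts as multiplication by $B_w(1)\le\mu/H$. Note also that $\mu\ge M$.

### A1.1 Proof of Lemma 3.1

Take the state space $X\times\{-1,1\}$. With probability $\gamma_0/\gamma$, apply the permutation to the first coordinate. Otherwise, jump to a uniformly random state. The transition matrix is positive and doubly stochastic, so the chain is irreducible and aperiodic with uniform stationary distribution.

Extend $V$ and each $f\in F$ by $f(x,\pm1)=\pm f(x)$. Such functions have mean zero, so $\gamma P$ acts on them as $\gamma_0S$. Use a basis of the extended $F$ as the features, and set $r(s,s')=V(s)-\gamma V(s')$. The discounted rewards telescope, so the value function is $V$. Equation (1) for this instance coincides with that of the gadget. Since $V\perp F$, we have $\mathrm{MSE}^*=\|V\|^2$ and $\mathrm{MSE}(w)=\|V\|^2+\|V_w\|^2$. ∎

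### A1.2 Proof of Lemma 3.2

Let $\vartheta=\arccos\gamma^N$, so that $\cot^2\vartheta=\Gamma-1$. Put $p=\lceil2\pi N/\vartheta\rceil$ and $\omega=2\pi/p$. Then $\omega=h\vartheta/N$ with $1-1/N\le h\le1$. We have $\sin\vartheta\le\vartheta\le\frac\pi2\sin\vartheta$ and $1/H\le\sin^2\vartheta\le2N/H$. Hence $p=O(N\sqrt H)$ and $\omega^2\le5/(NH)$.

Let $b_n=1-\gamma^n\cos n\omega$. For $n\le N$, estimate (3) gives
$$\frac n{2H}\le b_n\le\frac nH+\frac{n^2\omega^2}2\le\frac{4n}H.\tag{10}$$
We also claim that
$$\gamma^n\sin n\omega\ge h\,b_n\cot\vartheta\qquad(n\le N).\tag{11}$$
To see this, put $x=n/N$, so that $\gamma^n=(\cos\vartheta)^x$. Concavity of $\log\cos$ gives $\gamma^n\cos((1-x)\vartheta)\ge\cos\vartheta$. Expanding the cosine, we get
$$\gamma^n\sin x\vartheta\ge(1-\gamma^n\cos x\vartheta)\cot\vartheta.$$
Now (11) follows from $\sin n\omega\ge h\sin x\vartheta$ and $\cos n\omega\ge\cos x\vartheta$.

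Let $X$ be the disjoint union of $\mathbb Z_p$ and $\mathbb Z_{2N+1}$. On $\mathbb Z_p$, define the orthonormal vectors $f_c(x)=\sqrt{2/p}\cos\omega x$ and $f_s(x)=\sqrt{2/p}\sin\omega x$. With $\epsilon=\eta M/H$, take the single feature $\phi$ and the vector $V$ given by
$$\phi=f_c+\sqrt\epsilon\,\mathbf 1_0,\qquad V=f_s-\frac1{\sqrt\epsilon}\sum_{n\le M}\sin(n\omega)\,\mathbf 1_n.$$
Then $V\perp\phi$, $|\phi|^2=1+\epsilon$, and
$$|V|^2\le1+M^3\omega^2/\epsilon\le1+5M^2/(\eta N).$$

For $1\le n\le N$, we have $\langle\phi,S^n\phi\rangle=\cos n\omega$. Moreover, $\langle\phi,S^nV\rangle$ equals $0$ for $n\le M$ and $\sin n\omega$ for $n>M$. Thus $V_w=\theta\phi$ with
$$\theta=-\frac{\sum_{n>M}w_n\gamma^n\sin n\omega}{\epsilon+\sum_nw_nb_n}.$$
This vanishes if $w$ uses only short returns.

Suppose $\tau\le\eta\le1/2$. Since $\sum_{n>M}nw_n=(1-\tau)\mu$, estimate (10) gives
$$\sum_{n>M}w_nb_n\ge\frac\mu{4H},\qquad\epsilon+\sum_{n\le M}w_nb_n\le\frac{5\eta\mu}H.$$
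By (11), $|\theta|\ge h\cot\vartheta/(1+20\eta)$. The lemma follows from $E_1(w)\ge\theta^2/|V|^2$. ∎

### A1.3 Proof of Lemma 3.3

Let $X$ consist of $M$ fixed points and the cycle $\mathbb Z_{2N+1}$, and put $\epsilon=M/H$. For $v\in\mathbb R^M$, let $f_v$ equal $v$ on the fixed points and $\sqrt\epsilon\sum_{n\le M}v_n\mathbf 1_{-n}$ on the cycle. For $u\in\mathbb R^M$, write $\hat u=(\gamma^{-n}u_n)_n$, so that $|\hat u|\le4|u|$. Take
$$F=\{f_{\hat u}:u\in U^\perp\},\qquad V=\mathbf 1_0.$$
Then $V\perp F$, and
$$\langle f_{\hat u},BV\rangle=-\sqrt\epsilon\,u^T\bar w,\qquad|\langle f_v,Bf_{v'}\rangle|\le(B_w(1)+2\epsilon)|v||v'|\le\frac{3\mu}H|v||v'|.$$

If $\bar w\in U$, the first identity shows that $V_w=0$. In general, write $V_w=f_{v'}$. Equation (1) gives
$$\sqrt\epsilon\,|u^T\bar w|\le\frac{12\mu}H\,|u||v'|\qquad\text{for all }u\in U^\perp.$$
Maximizing over unit vectors $u$, we get
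$$E_2(w)\ge|v'|^2\ge\frac{HM\operatorname{dist}(\bar w,U)^2}{144\mu^2}.$$
The claim follows from $\sigma/\mu=\tau/M$. ∎

### A1.4 Proof of Lemma 3.4

Let $X$ consist of a fixed point $o$ and $q$ copies of $\mathbb Z_{2N+1}$, indicated by superscripts. Take the orthogonal features $f_0,\dots,f_q$ and the vector $V$ given by
$$f_0=\mathbf 1_o+\frac1{\sqrt H}\sum_{i\le q}\mathbf 1^{(i)}_{-(M+1)},\qquad f_i=\mathbf 1^{(i)}_{-i}\quad(1\le i\le q),\qquad V=\sum_{i\le q}\mathbf 1^{(i)}_0.$$
Write $V_w=\sum_{i=0}^q\theta_if_i$. Testing (1) against $f_i$ for $i\ge1$ gives $\theta_i=-\gamma^iw_i$. Testing against $f_0$ then gives
$$\theta_0\Big(B_w(1)+\frac qH\Big)=-\frac{\gamma^{M+1}}{\sqrt H}\big(Q(w)+q\,w_{M+1}\big).$$

If $w$ uses only short returns and $Q(w)=0$, then $\theta_0=0$ and $|V_w|^2\le1\le|V|^2$. In general, $B_w(1)+q/H\le2\mu/H$ and $\gamma^{M+1}\ge1/4$, so $|\theta_0|\ge\sqrt H\,Q(w)/(8\mu)$. Finally, $E_3(w)\ge\theta_0^2/q$. ∎

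## A2 Proof of Lemma 4.3

Fix $\epsilon>0$ and consider
$$v(\omega)=\big(\operatorname{Re}f_1(e^{i\omega}),\dots,\operatorname{Re}f_m(e^{i\omega}),\epsilon\big),\qquad0\le\omega<2\pi.$$
A nonzero real trigonometric polynomial of degree at most $\ell$ has at most $2\ell$ zeros in a period. So almost every hyperplane through the origin contains $v(\omega)$ for at most $2\ell$ values of $\omega$.

By Crofton's formula, the length of a smooth curve on the unit sphere is $\pi$ times its expected number of intersections with a uniformly random such hyperplane. The curve $v/|v|$ therefore has length at most $2\pi\ell<7\ell$. Parametrize it by arc length as $\chi(t)$, $0\le t\le7\ell$, keeping it constant after its end.

We now define constraint vectors in levels.

- Level $0$ consists of $\chi(0),\dots,\chi(7\ell-1)$.
- Level $j\ge1$ consists of $\chi(t+2^{-j})-\chi(t)$, for the multiples $t$ of $2^{-j}$ in $[0,7\ell)$.

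Do the same for the imaginary parts. In total, level $j$ has at most $14\ell\,2^j$ vectors, each of norm at most $2^{-j}$. Delete their last coordinates, and give them the threshold
$$c_j=4\sqrt{\log(896\cdot4^j\ell/m)}.$$
Give $g$ and $g'$ the threshold $0$. The sum in Theorem 4.2 is at most
$$2+\sum_{j\ge0}\frac{14\ell\,2^j\,m}{896\cdot4^j\ell}=2+\frac m{32}\le\frac m{16}.$$

Apply that theorem to finitely many levels, and let the number of levels grow while $\xi\to0$. By compactness, some $x\in[-1,1]^m$ meets all the constraints and has at least $m/2$ coordinates equal to $\pm1$.

For dyadic $t<7\ell$, the point $\chi(t)$ is a sum of at most one vector from each level. Hence
$$|(x,0)^T\chi(t)|\le\sum_j2^{-j}c_j\le C\sqrt{\log(2\ell/m)}.$$
By continuity, this holds along the whole curve, and likewise for the imaginary parts. Multiply by $|v(\omega)|$ and let $\epsilon\to0$, again using compactness. Replacing $x$ by $-x$ if necessary, at least $m/4$ coordinates equal $-1$. ∎

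## A3 Proof of Proposition 4.4

Throughout, $|\zeta|=1$. We have $|a_n|^2\le2\operatorname{Re}a_n$. By convexity, $|B_u|^2\le2\operatorname{Re}B_u$ for every schedule $u$.

Deleting returns may make $\operatorname{Re}B_w$ too small at some frequencies. We repair this by adding a small multiple of the following schedule.

**Lemma A3.1.** *For $1\le\ell\le N$, there is a schedule $u$ with at most $2\sqrt\ell$ nonzero weights such that $\operatorname{Re}a_n\le108\operatorname{Re}B_u$ on the circle for all $n\le\ell$.*

*Proof.* Let $q=\lfloor\sqrt\ell\rfloor$. Let $u$ be the average of the uniform distributions on $\{1,\dots,q\}$ and $\{q,2q,\dots,q^2\}$.

Fix $\zeta$, and let $\nu$ be the Poisson measure of the point $\gamma\zeta$, so that $\int e^{inx}\,\nu(dx)=(\gamma\zeta)^n$ for $n\ge0$. Define
$$\psi(n)=\|1-e^{inx}\|_{L^2(\nu)}=\sqrt{2\operatorname{Re}a_{|n|}(\zeta)}.$$
The function $\psi$ is even and subadditive on $\mathbb Z$, and $\psi(0)=0$.

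For $1\le n\le q$, average the inequality $\psi(n)^2\le2\psi(j)^2+2\psi(n-j)^2$ over $j=1,\dots,q$. Each value of $|n-j|$ occurs at most twice, so
$$\psi(n)^2\le\frac6q\sum_{j\le q}\psi(j)^2\le12\sum_ju_j\psi(j)^2.$$
The same argument gives the same final bound for $n\in\{q,2q,\dots,q^2\}$. Every $n\le\ell\le q^2+2q$ is a sum of at most three elements of the support of $u$. Subadditivity gives the constant $9\cdot12=108$. ∎

### A3.1 Thinning one block

We leave the weights of lengths $n\le K$ unchanged. The other lengths are split into the nonempty blocks
$$I_j=\{n\le N:2^{j-1}K<n\le2^jK\},\qquad j\ge1.$$
Fix a block. Let $p_j$ be its total weight, let $\ell_j=\max I_j$, and let $k_j=\max\{128,2^{-j/2}K\}$. Take $u$ from Lemma A3.1 with $\ell=\ell_j$, and write $R=\operatorname{Re}B_u$.

Let $v$ denote the current weights of the block, which initially equal those of $w$. While $v$ has $s>k_j$ nonzero entries, perform the following step.

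1. Select the $m=\lceil s/2\rceil$ smallest nonzero entries. Each is at most $2p_j/s$.
2. Apply Lemma 4.3 to the selected polynomials $v_na_n$, with the vectors $(v_n)$ and $(v_ng_n)$ as the two orthogonality constraints.
3. Replace each selected $v_n$ by $v_n(1+x_n)$.

A step keeps $v$ nonnegative, preserves $\sum v_n$ and $\sum v_ng_n$, and leaves at most $7s/8$ nonzero entries.

Let $b$ and $b^+$ be the polynomial $\sum_{n\in I_j}v_na_n$ before and after a step. Summing over the selected indices, we have
$$\sum v_n^2|a_n|^2\le\frac{4p_j}s\operatorname{Re}b,\qquad\sum v_n^2(\operatorname{Re}a_n)^2\le\frac{216p_j}s\,R\operatorname{Re}b.$$
Also $\log(2\ell_j/m)\le\log(4\cdot2^{3j/2})\le Cj$. With $\epsilon_s=C\sqrt{jp_j/s}$, Lemma 4.3 therefore gives
$$|b^+-b|\le\epsilon_s\sqrt{\operatorname{Re}b},\qquad|\operatorname{Re}b^+-\operatorname{Re}b|\le\epsilon_s\sqrt{R\operatorname{Re}b}.\tag{12}$$
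Dividing the second inequality by $\sqrt{\operatorname{Re}b^+}+\sqrt{\operatorname{Re}b}>0$, we get
$$\big|\sqrt{\operatorname{Re}b^+}-\sqrt{\operatorname{Re}b}\big|\le\epsilon_s\sqrt R.\tag{13}$$

Let $\delta_j$ be the sum of $\epsilon_s$ over all steps, with $\delta_j=0$ if there are none. The values of $s$ decrease geometrically and exceed $k_j$. Hence
$$\delta_j^2\le\frac{Cjp_j}{k_j}\le\frac{Cj\,2^{j/2}p_j}K\le\frac C{K^2}\sum_{n\in I_j}nw_n.\tag{14}$$

Let $b_j$ and $\tilde b_j$ be the initial and final polynomials of the block. By (13), every intermediate $b$ satisfies $\sqrt{\operatorname{Re}b}\le\sqrt{\operatorname{Re}\tilde b_j}+\delta_j\sqrt R$. Summing the first inequality of (12) gives
$$|\tilde b_j-b_j|\le\delta_j\Big(\sqrt{\operatorname{Re}\tilde b_j}+\delta_j\sqrt R\Big).$$
Now put $b_j'=\tilde b_j+\delta_j^2B_u$. Since $|B_u|\le\sqrt{2R}$, the Cauchy–Schwarz inequality yields
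$$|b_j'-b_j|\le\delta_j\Big(\sqrt{\operatorname{Re}\tilde b_j}+(1+\sqrt2)\,\delta_j\sqrt R\Big)\le3\delta_j\sqrt{\operatorname{Re}b_j'}.\tag{15}$$

### A3.2 Verification of (S1)–(S3)

Thin every block separately. Let $w'$ be the sum of the unchanged weights, the thinned blocks, and the added vectors $\delta_j^2u$, one for each block. Put $\delta^2=9\sum_j\delta_j^2$. The number of nonzero entries of $w'$ is at most
$$K+\sum_j\big(k_j+2\sqrt{\ell_j}\big)\le C\big(K+\log N+\sqrt N\big)\le CK.$$

For (S1), estimates (14) and (3) give
$$\delta^2\le\frac C{K^2}\sum_nnw_n\le\frac{CHB_w(1)}{K^2}.$$
Thinning preserves the total weight of each block, and $1-\gamma^n$ varies by a factor of at most $2$ within a block. The added vectors are nonnegative. Hence $B_{w'}(1)\ge B_w(1)/2$.

For (S2), sum (15) over $j$ and apply the Cauchy–Schwarz inequality:
$$|B_{w'}-B_w|^2\le9\Big(\sum_j\delta_j^2\Big)\sum_j\operatorname{Re}b_j'\le\delta^2\operatorname{Re}B_{w'}.$$

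For (S3), thinning preserves the inner product with $g$, and the added vectors have total weight $\sum_j\delta_j^2\le\delta^2$. ∎

## A4 Remarks on the results

- **Remark 1.** The number of features in Theorem 3.5(a) is optimal up to a constant. Once $V_w$ is fixed, (1) is a system of $d$ linear equations in $w$. By Carathéodory's theorem, some $(d+1)$-sparse schedule has the same limit on that instance. An instance that separates $k$-sparse schedules from general ones must therefore have $d\ge k$.

- **Remark 2.** GTD($\lambda$)-schedule and TDC($\lambda$)-schedule of Deb et al. (2021) target the same point $-A^{-1}b$. All our results therefore apply to their limits when they are run on-policy.
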